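# Quantile Regression Forests under Heteroscedastic Noise: Lower Bounds on the Number of CART Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression forests (QRFs) forecast a conditional distribution using cells that were grown to predict the mean. Hasson, Wang, Januschowski and Gasthaus proved that this is consistent under the CART splitting criterion for additive models with Gaussian noise of constant variance. Their analysis allows trees with $o(a/\ln a)$ leaves on subsamples of size $a$. We show that no such leaf budget suffices once the variance may depend continuously on the features. In every dimension, for every budget that is $o(a/\ln\ln a)$, there is a model with uniform features, a continuous additive mean and heteroscedastic Gaussian noise in which the QRF is inconsistent, however its trees are pruned. With one feature the threshold is exact: a budget permits consistency in all such models if and only if it is at least of order $a/\ln\ln a$. With two or more features, all eligible at each cut, every budget that is $o(a)$ fails.

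## 1 Introduction

A convenient way to obtain a probabilistic forecast is to let a point forecaster group the training data, and then report the empirical distribution of the responses in the relevant group. QRFs [14] and the Level Set Forecaster [10] both work this way. Theorem 3 of [10] justifies the approach for QRFs with CART cuts in the additive model of [15]. It rests on Theorem 4 of [10], which controls the estimation error when the number of leaves $t_n$ and the subsample size $a_n$ satisfy
$$t_n\ln a_n/a_n\to0. \tag{1}$$

In that model the conditional distribution is a fixed law shifted by the mean. Probabilistic forecasts are most useful when the uncertainty also varies, so it is natural to ask whether the theorem extends to that case.

CART does not search for changes in variance, but this alone does not settle the question. A tree with many leaves might resolve the variance incidentally. A regular histogram does so with any number of cells that tends to infinity and is $o(a_n)$ [9].

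Our contributions concern uniform features, continuous additive means, and Gaussian noise with a continuous positive variance.

- **A lower bound in every dimension.** Every budget $t_n=o(a_n/\ln\ln a_n)$ fails in some model, for any amount of feature subsampling and any pruning rule. This includes every budget satisfying (1) (Theorem 1).
- **A stronger bound for several features.** If $d\ge2$ and all features are eligible at each cut, every budget $t_n=o(a_n)$ fails in some model (Theorem 2).
- **An exact threshold for one feature.** If $d=1$, consistency in all models is achievable exactly when $\liminf t_n\ln\ln a_n/a_n>0$ (Theorem 4).

Section 2 fixes the setting, Sections 3 and 4 state the results, and Section 5 discusses earlier work. The proofs are in the appendix.

## 2 QRFs with a Leaf Budget

**Assumption 1.** The data are $n$ IID copies of $(X,Y)$, where $X$ is uniform on $[0,1]^d$ and
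$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(x)=\sum_{j=1}^d m_j(x^{(j)}).$$
The $m_j$ are continuous, $\sigma$ is continuous and positive, and $\varepsilon$ is standard normal and independent of $X$.

The target is $F(y|x)=\Phi((y-m(x))/\sigma(x))$.

As in [10, 15], each tree is grown on $a_n$ observations drawn without replacement, and we always assume $a_n\to\infty$. In each cell, $m_{\rm try}$ coordinates are drawn at random. The cell is cut where the CART loss (Appendix A) is largest along these coordinates, among all cuts that leave an observation on each side. The cut is placed midway between two observations. Continuing until every cell holds one observation gives the *full tree*.

A *pruning rule with budget $t_n$* selects from each full tree a subtree that has the same root and at most $t_n$ leaves. The rule may use all the data and may even know $m$ and $\sigma$. This covers the level-by-level growth of [15], best-first growth, and cost-complexity pruning, whenever they respect the budget.

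The forecast $\hat\eta(y|x)$ is the average, over any number of trees, of the empirical distribution function in the leaf containing $x$. Put
$$\mathcal R_n(y)=\mathbb E\big(\hat\eta(y|X)-F(y|X)\big)^2,$$
where $X$ is a new query point. We call the QRF *consistent* if $\sup_y\mathcal R_n(y)\to0$. Our lower bounds hold at a fixed $y$, so they also rule out the weaker notion that omits the supremum.

## 3 Lower Bounds

Let $\mathcal M$ be the Banach space of tuples $(m_1,\dots,m_d)$ of continuous functions on $[0,1]$ that vanish on $[1/2,1]$, with the supremum norm. The corresponding means vanish on the cube $\Pi=[1/2,1]^d$.

**Theorem 1.** *Under Assumption 1, let $d\ge1$ and let $\sigma$ be non-constant on $\Pi$. Suppose that*
$$\liminf_n t_n\ln\ln a_n/a_n=0.$$
*Then the following holds for every $m$ in a dense $G_\delta$ subset of $\mathcal M$. Along a subsequence of $n$, with probability tending to $1$, a full tree has a cell of depth $t_n$ that contains all of $\Pi$. Consequently, for every $m_{\rm try}$ and every pruning rule with budget $t_n$,*
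$$\limsup_n\mathcal R_n(1)\ \ge\ \min_{c\in\mathbb R}\int_\Pi\big(\Phi(1/\sigma(x))-c\big)^2dx\ >\ 0 .$$

The proof adds a small, fast ripple to the mean. CART then removes a bounded number of periods with a typical cut, and exhausts its budget before reaching $\Pi$.

The difficulty is that a period holds only slightly more than $\ln\ln a_n$ observations. Noise therefore hides the ripple at many locations, and one long cut could end the delay. We add a second, sparse pattern of *markers*, which remain visible everywhere. They prevent long jumps where the ripple is hidden, but rarely compete with it elsewhere.

With several features, the mean can instead keep CART occupied along a single coordinate.

**Theorem 2.** *Under Assumption 1, let $d\ge2$ and $m_{\rm try}=d$, and suppose $\sigma$ is not a function of $x^{(1)}$ alone.*

*(a) If $\liminf t_n/a_n=0$, there is a continuous $m$, depending only on $x^{(1)}$, for which every pruning rule with budget $t_n$ has $\limsup_n\mathcal R_n(4)>0$.*

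*(b) For the mean*
$$m(x)=\sum_{r\ge1}\frac{\sin(2\pi16^rx^{(1)})}{(r+2)^2},$$
*every pruning rule whose budget satisfies $t_n(\ln a_n)^5/a_n\to0$ has $\liminf_n\mathcal R_n(4)>0$.*

Part (b) gives one explicit model that fails at all large sample sizes. It covers the whole range $t_n(\ln a_n)^9/a_n\to0$ of [15, Theorem 1].

Both proofs use only that each tree's forecast lies in $[0,1]$ and is constant on leaves. Filling the leaves with the full sample, or with an independent sample, therefore does not help.

## 4 The Main Theorem

With one feature, noise also limits how long CART can be delayed.

**Theorem 3.** *Under Assumption 1 with $d=1$, let $T_n$ be the number of cells holding more than $\sqrt n$ observations in the full tree grown on $n$ observations. Then $T_n\ln\ln n/n\to0$ in probability.*

Define the *node-size rule* as follows. Level by level, cut every cell that holds more than $\sqrt{a_n}$ observations, stopping early if the tree reaches $t_n$ leaves.

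**Theorem 4 (Main Theorem).** *Let $d=1$. The following are equivalent.*

1. *$\liminf_n t_n\ln\ln a_n/a_n>0$.*
2. *The node-size rule with budget $t_n$ gives a consistent QRF in every model satisfying Assumption 1.*
3. *In every model satisfying Assumption 1, some pruning rule with budget $t_n$ gives a consistent QRF.*

Thus the budgets that handle all these heteroscedastic models lie entirely outside the range (1). Knowing the model when pruning does not lower the threshold.

**Remark (running time).** For $d=1$, the cost of growing the full tree on $n$ sorted observations is the sum of the sizes of its cells. This sum is at most $nT_n+n^{3/2}$, which is $o_P(n^2/\ln\ln n)$ under Assumption 1. The bound cannot be improved. For any $t_n=o(n/\ln\ln n)$, Theorem 1 gives a model in which the cost exceeds $nt_n/3$ with probability tending to $1$ along a subsequence.

## 5 Related Work

**Consistency of QRFs.** Meinshausen [14] assumes balanced cuts and a positive probability of cutting each coordinate. For CART cuts, the closest results are [10] and [8]. The latter proves consistency when the conditional distribution varies little within leaves, and verifies this for a class of means with noise independent of $X$. Scornet, Biau and Vert [15] remark that their theory for the *mean* extends to heteroscedastic sub-Gaussian noise. Theorem 1 shows that the theory for the distribution does not.

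**Insensitivity to variance.** It is known from simulations that CART cuts can miss changes in scale, and this motivates the splitting rules of [1, 5]. We are not aware of an earlier lower bound for nearly linear leaf budgets and arbitrary pruning, or of a matching upper bound.

**Other negative results.** The end-cut preference of [2] leads to slow uniform convergence [3, 4], through very small cells. Bootstrap forests with fixed node sizes are inconsistent because their variance does not vanish [6]. Our obstruction is an approximation error on a set of fixed positive probability.

**Ingredients.** Unbalanced cuts caused by oscillation appear in [13] for theoretical cuts, and in the worst-case analysis of binary segmentation [11]. The scale $\ln\ln n$ for squared normalized partial sums goes back to [7]. Concentration over all cells, as in [17], gives the larger scale $\ln n$, which is too coarse for Theorems 1 and 3. The locations our markers guard against resemble the slow points of Brownian motion [12]. Theorem 2 uses a lacunary series of Weierstrass type.

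## 6 Conclusion

The constant-variance assumption behind the QRF theorem of [10] cannot be replaced by a continuous variance, for any budget satisfying (1). With one feature, the budget needed for all models in Assumption 1 is of order $a_n/\ln\ln a_n$.

Our results have several limits.

- The means in the examples are continuous, but we claim no further smoothness.
- Except in Theorem 2(b), the mean depends on the budget and failure is shown along a subsequence.
- We prove no matching upper bound for $d\ge2$.
- A balance constraint or a minimum child size changes the cuts themselves, and is not covered.

## References

[1] S. Athey, J. Tibshirani, S. Wager. Generalized random forests. *Ann. Statist.* 47, 2019.

[2] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] M. Cattaneo, J. Klusowski, P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

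[4] M. Cattaneo, J. Klusowski, R. Yu. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

[5] D. Ćevid, L. Michel, J. Näf, P. Bühlmann, N. Meinshausen. Distributional random forests. *JMLR* 23, 2022.

[6] D. Chetverikov, A. Shaikh, D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569.

[7] D. Darling, P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 1956.

[8] K. Elie-Dit-Cosaque, V. Maume-Deschamps. Random forest estimation of conditional distribution functions and conditional quantiles. arXiv:2006.06998.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] H. Hasson, Y. Wang, T. Januschowski, J. Gasthaus. Probabilistic forecasting: a level-set approach. *NeurIPS*, 2021.

[11] T. Hocking. Finite sample complexity analysis of binary segmentation. arXiv:2410.08654.

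[12] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge, 1985.

[13] J. Klusowski. Analyzing CART. arXiv:1906.10086.

[14] N. Meinshausen. Quantile regression forests. *JMLR* 7, 2006.

[15] E. Scornet, G. Biau, J.-P. Vert. Consistency of random forests. *Ann. Statist.* 43, 2015.

[16] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] Z. Xu, Y. Cai, Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

## A CART Loss

In the appendix, $n$ is the number of observations in one tree, and we index forests by $k$. For a box $B$, let $|B|$ be its volume, $N(B)$ its number of observations, $S(B)$ the sum of their responses, and $\bar Y_B$ their average. Positive constants $c,C$ may change from line to line.

Cut a cell $A$ along coordinate $j$ at $z$, into $A_-=A\cap\{x^{(j)}<z\}$ and $A_+=A\setminus A_-$. Write $N=N(A)$, $N_\pm=N(A_\pm)$ and $U(z)=S(A_-)-N_-\bar Y_A$. The CART loss is the decrease in empirical variance. It equals $Z(z)^2/N$, where the *score* $Z(z)$ is
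$$Z(z)=|U(z)|\sqrt{\frac N{N_-N_+}}=\sqrt{\frac{N_-N_+}N}\,|\bar Y_{A_-}-\bar Y_{A_+}|=\sqrt{\frac{NN_\pm}{N_\mp}}\,|\bar Y_{A_\pm}-\bar Y_A|. \tag{2}$$

Let $Z^*$ be the largest score along $j$. For every $z$, including those that leave a child empty,
$$|U(z)|\le Z^*\sqrt{N_-(z)}. \tag{3}$$

**Lemma 1.** *Let $z_0<z_1<z_2$ and $B_i=A\cap\{z_{i-1}\le x^{(j)}<z_i\}$. Then*
$$\big|S(B_1)-S(B_2)-\bar Y_A\,(N(B_1)-N(B_2))\big|\le4Z^*\sqrt{N_-(z_2)}.$$

*Proof.* The left side is $|2U(z_1)-U(z_0)-U(z_2)|$. Apply (3). □

The *contrast* of a function on an interval is its integral over the first half minus its integral over the second half. On an interval of length $p$, one period of a sine wave of amplitude $h$ has contrast $2hp/\pi$. A $\Lambda$-Lipschitz function has contrast at most $\Lambda p^2/4$ in absolute value.

## B Proofs

### B.1 A concentration bound

For a box $Q$, let
$$D(Q)=\sup_{\text{boxes }B\subset Q}\Big(\Big|S(B)-n\int_Bm\Big|+\big|N(B)-n|B|\big|\Big).$$

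**Lemma 2.** *For a fixed box $Q$ and $1\le x\le\sqrt{n|Q|}$,*
$$P\big(D(Q)>x\sqrt{n|Q|}\big)\le Ce^{-cx^2}.$$
*The constants depend only on $d$ and on upper bounds for $|m|$ and $\sigma$.*

*Proof.* Let $\nu=n|Q|$. By Chernoff's bound, $|N(Q)-\nu|\le x\sqrt\nu\le\nu$ except with probability $2e^{-x^2/3}$. Given $N(Q)=q$, the observations in $Q$ are IID with uniform features.

Boxes form a VC class, so the entropy bounds for such classes [16, Sections 2.2, 2.6 and 2.14] give two facts.

- The centered sums of $1_B(X_i)$ and of $m(X_i)1_B(X_i)$ have expected supremum over $B$, in absolute value, at most $C\sqrt q$.
- Given the features, the same holds for the Gaussian sums $\sum_i\sigma(X_i)\varepsilon_i1_B(X_i)$.

Each supremum exceeds its expectation by more than $x\sqrt q$ with probability at most $e^{-cx^2}$. This follows from the bounded differences inequality for the first two sums and from Gaussian concentration for the third.

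Thus $D(Q)\le Cx\sqrt\nu$ except with probability $Ce^{-cx^2}$. Rescaling $x$ and adjusting the constants finishes the proof. □

Call $[i2^{-r},(i+2)2^{-r}]\subset[0,1]$, with integers $i\ge0$ and $r\ge1$, a *standard interval*. Every interval $I\subset[0,1]$ of positive length lies in a standard interval $\hat I$ with $|\hat I|\le4|I|$. The standard intervals of any one length have total length at most $2$.

### B.2 Proof of Theorem 1

The *corner branch* of a tree consists of the cells containing $(1,\dots,1)$.

**Lemma 3.** *Fix $h>0$ and $\delta\in(0,1/6)$, and put $\alpha=1/2-3\delta$. Fix Lipschitz functions $f_1,\dots,f_d$ vanishing on $[\alpha,1]$. Let $n\to\infty$ through any sequence, with $L=L_n\le\ln n$ and $L/\ln\ln n\to\infty$.*

*There are $c>0$ and continuous functions $\varphi_n$, vanishing on $[1/2,1]$ and bounded by $2h$, with the following property. If $m_j=f_j+\varphi_n$ for all $j$, then with probability tending to $1$, simultaneously for all choices of cutting coordinates, the corner branch contains $\Pi$ down to depth $cn/L$.*

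Constants in this proof may depend on $d,\sigma,h,\delta$ and the $f_j$. All estimates are uniform over the cells considered.

#### B.2.1 The construction

Set $\lambda^2=L^{1/3}(\ln\ln n)^{2/3}$ and $\gamma^2=L^{2/3}(\ln\ln n)^{1/3}$. Writing $u\ll v$ for $u/v\to0$, we have
$$\ln\ln n\ll\lambda^2\ll\gamma^2\ll L.$$
Here $\lambda$ will bound typical noise, $\gamma$ is the score guaranteed by the markers, and $\sqrt L$ is the score of the ripple. Define four lengths:
$$w=\frac Ln\ \ll\ W=\frac{(\ln n)^2}n\ \ll\ s=\frac{nW^2}{\gamma^2}\ \ll\ \rho=\frac{(\ln n)^4}n .$$

Let $\varphi=\varphi_n$ be the sum of the following two functions, each extended by zero.

- The *ripple* is $h\sin(2\pi x/w)$ on $[0,w\lfloor1/(2w)\rfloor]$.
- The *markers* are the intervals $[is,is+W]\subset[0,1/2]$, for integers $i\ge0$. On each we place $h\sin(2\pi(x-is)/W)$.

For every interval $I$,
$$\Big|\int_I\varphi\Big|\le CW,\qquad\text{and}\qquad\Big|\int_I\varphi\Big|\le Cw\ \text{ if $I$ meets no marker.} \tag{4}$$

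#### B.2.2 The noise is small at most locations

Write $D_j(I)=D(\{x:x^{(j)}\in I\})$. Call a standard interval $J$ *noisy* if $n|J|\ge\lambda\gamma$ and $D_j(J)>\lambda\sqrt{n|J|}$ for some $j$. Let $H\subset[0,1]$ be the set of points within distance $\rho$ of a noisy interval.

A given point is within distance $\rho$ of $O((\ln n)^5)$ standard intervals of length at least $1/n$. By Lemma 2, it lies in $H$ with probability at most $C(\ln n)^5e^{-c\lambda^2}$, which tends to $0$. In particular $\mathbb E|H|\to0$.

With probability tending to $1$, the following hold for all $j$.

- **(E1)** $1\notin H$ and $|H|\le\delta/8$.
- **(E2)** Every marker $J$ has $D_j(J)\le(nW)^{9/10}$. Every slab $\{is\le x^{(j)}\le(i+1)s\}$ holds at most $2ns$ observations.
- **(E3)** The sum of $1+Y_i^2$ over observations with $X_i^{(j)}\ge1-\lambda\gamma/n$ is at most $\lambda^{1/2}\gamma^{3/2}=o(\gamma^2)$.

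For (E2), use Lemma 2 with $x=(\ln n)^{4/5}$, Chernoff's bound, and a union bound. For (E3), the sum has expectation $O(\lambda\gamma)$, so Markov's inequality applies.

We assume (E1)–(E3) from now on, and the rest of the argument is deterministic. If $n|I|\ge\lambda\gamma$ and $I$ is within distance $\rho$ of a point outside $H$, then $\hat I$ is not noisy. Hence
$$D_j(I)\le2\lambda\sqrt{n|I|}=o(n|I|). \tag{5}$$
In particular $D_j([0,1])\le2\lambda\sqrt n$.

#### B.2.3 One cut on the corner branch

Let $A=\prod_i[u_i,1]$ with all $u_i\le1/2-\delta$. Fix $j$, write $u=u_j$, and let $\hat z$ be any maximizer of the score along $j$. Put $v=\prod_{i\ne j}(1-u_i)\ge2^{-d}$.

Subtract from all responses the average of $\sum_{i\ne j}m_i$ over $A$. This is a bounded constant, and subtracting it changes no score. For $I\subset[u,1]$ and $A_I=A\cap\{x^{(j)}\in I\}$, we then have
$$S(A_I)=nv\int_Im_j+O(D_j(I)),\qquad N(A_I)=nv|I|+O(D_j(I)). \tag{6}$$
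In particular $N\asymp n$ and $\bar Y_A=O(1)$.

**Step 1: $Z^*\ge c\gamma$.** The interval $[u,u+2s]$ contains a marker. The contrast of $m_j$ on this marker is $2hW/\pi+O(w)+O(W^2)$. Apply Lemma 1 to its two halves. By (6) and (E2), the left side is at least $cnW$, and $N_-(z_2)\le6ns$. So $Z^*\ge cnW/\sqrt{ns}=c\gamma$.

**Step 2: if $u$ is within distance $\rho$ of a point outside $H$, then $Z^*\ge c\sqrt L$.** The interval $[u,u+2w]$ contains a period $[iw,(i+1)w]$ of the ripple. The rest of $m_j$ is $O(1/W)$-Lipschitz, so the contrast of $m_j$ on this period is $2hw/\pi+o(w)$. By (5), $D_j([u,u+2w])=o(L)$. Lemma 1 and (6) now give $cL\le4Z^*\sqrt{3L}$.

**Step 3: $\hat z\le\max(u,\alpha)+\delta$.** Put $z_1=\max(u,\alpha)+\delta/2$, and consider any cut $z\ge z_1$ with $N_+>0$. For such a cut $N/N_-=O(1)$.

We claim that $|S(A_+)|/\sqrt{N_+}=o(\gamma)$. The integral $\int_z^1m_j$ is $O(W)$, and it is zero for $z\ge1/2$. If $n(1-z)\ge\lambda\gamma$, then (5) applies to $[z,1]$ because $1\notin H$, and (6) shows that the ratio is $O(\lambda)$. Otherwise the claim follows from Cauchy–Schwarz and (E3).

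By (2), therefore,
$$Z(z)=|\bar Y_A|\sqrt{NN_+/N_-}+o(\gamma).$$
Suppose $\hat z>z_1+\delta/2$. Then $N_-(\hat z)\ge(1+c)N_-(z_1)$ by (6), while $N_+(\hat z)\le N_+(z_1)$. Hence
$$Z^*\le(1-c)Z(z_1)+o(\gamma)\le(1-c)Z^*+o(\gamma),$$
which contradicts Step 1.

Call a point *clear* if it is outside $H$ and at distance at least $s/4$ from every marker.

**Step 4: if $u\ge\alpha$ and $I=[u,\hat z]$ contains a clear point, then $|I|\le Cw$.** We may assume $|I|\ge w$. Then (5) applies to $I$, and $N_-\asymp n|I|$. Step 3 gives $\hat z\le1/2$, so $N_+\asymp n$.

Since $m_j=\varphi$ on $[u,1]$, (4) and (6) give $\bar Y_A=O(\lambda/\sqrt n)$. Thus
$$U(\hat z)=nv\int_I\varphi+O\big(\lambda\sqrt{n|I|}\big),\qquad Z^*\le C\sqrt{n/|I|}\,\Big|\int_I\varphi\Big|+C\lambda .$$
By Step 1, $\lambda=o(Z^*)$. Therefore
$$|I|\le\frac{Cn}{(Z^*)^2}\Big(\int_I\varphi\Big)^2. \tag{7}$$

We apply (7) three times.

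1. By (4) and Step 1, $|I|\le CnW^2/\gamma^2=Cs\le\rho$. So $u$ is within distance $\rho$ of the clear point, and Step 2 applies.
2. By (4) and Step 2, $|I|\le CnW^2/L=o(s)$. So $I$ meets no marker.
3. By the second part of (4), $|I|\le Cnw^2/L=Cw$.

#### B.2.4 Completing the proof

*Proof of Lemma 3.* Follow the corner branch until some lower endpoint $u_j$ first exceeds $1/2-\delta=\alpha+2\delta$. All earlier cells contain $\Pi$ and have the form treated above.

By Step 3, the first value of $u_j$ that is at least $\alpha$ is at most $\alpha+\delta$. The later cuts along $j$ therefore remove intervals that cover $[\alpha+\delta,\alpha+2\delta]$, and Step 4 applies to each of them.

The clear points in this range have measure at least $\delta/2-o(1)-\delta/8\ge\delta/4$. Each cut removes a set of clear points of measure at most $Cw$. So at least $\delta n/(4CL)$ cuts are needed. □

*Proof of Theorem 1.* Let $q_k(m)$ be the probability that, on $a_k$ observations, some choice of cutting coordinates makes the corner branch fail to contain $\Pi$ by depth $t_k$.

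The Kullback–Leibler divergence between the sample laws under means $m$ and $m'$ is at most $a_k\|m-m'\|_\infty^2/(2\min\sigma^2)$. By Pinsker's inequality, $q_k$ is continuous on $\mathcal M$. Hence
$$\mathcal O_i=\{m\in\mathcal M:\ q_k(m)<1/i\text{ for some }k\ge i\}$$
is open.

It is also dense. The tuples $(f_j)$ allowed in Lemma 3, over all $\delta$, are dense in $\mathcal M$, and $h$ is arbitrary. Along a subsequence on which $t_k\ln\ln a_k/a_k\to0$, take
$$L=\min\Big\{\ln a_k,\ \sqrt{a_k\ln\ln a_k/t_k}\Big\}.$$
Then $L/\ln\ln a_k\to\infty$ and $t_k=o(a_k/L)$. By Lemma 3, the tuple $(f_j+\varphi_{a_k})_j$ lies in $\mathcal O_i$ for large $k$ in this subsequence.

By Baire's theorem, $\bigcap_i\mathcal O_i$ is a dense $G_\delta$ set. Each of its elements has $\liminf_kq_k(m)=0$, which is the first assertion.

A pruned tree with at most $t_k$ leaves has depth less than $t_k$. So it splits $\Pi$ with probability at most $q_k(m)$. Form $\tilde\eta$ from $\hat\eta$ by replacing the forecast of every tree that splits $\Pi$ with $0$. Then $\tilde\eta(1|\cdot)$ is constant on $\Pi$, and $\mathbb E|\hat\eta-\tilde\eta|\le q_k(m)$. Since all these functions take values in $[0,1]$,
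$$(\hat\eta-F)^2\ge(\tilde\eta-F)^2-2|\hat\eta-\tilde\eta|. \tag{8}$$
Integrating over $\Pi$, where $F(1|x)=\Phi(1/\sigma(x))$, gives the risk bound. □

### B.3 Proof of Theorem 2

A *strip* is a cell of the form $I\times[0,1]^{d-1}$.

**Lemma 4.** *Let $m_{\rm try}=d$ and $m(x)=\sum_{r\ge1}c_r\sin(2\pi16^rx^{(1)})$, where the $c_r$ are positive and summable and $1/2\le c_{r+1}/c_r\le2$. Let $n\to\infty$ through any sequence, with integers $R=R_n\ge1$ such that*
$$K:=n16^{-R}\to\infty\qquad\text{and}\qquad c_R^2\ge K^{-5/6}.$$
*For large $n$ and any pruning rule with budget $t$, the leaves that are not strips have expected total volume at most $2tK/n+4/K$.*

*Proof.* For a standard interval $J$ with $\nu:=n|J|\ge K$, put $\ell=\ln\nu$. Consider the boxes
$$Q=\{x^{(1)}\in J,\ x^{(j)}\le2^{-i}\}\quad\text{and}\quad Q=\{x^{(1)}\in J,\ x^{(j)}\ge1-2^{-i}\},$$
with $j\ge2$, $i\ge0$ and $n|Q|\ge\ell^4$.

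Call $J$ *regular* if all these boxes have $D(Q)\le\ell\sqrt{n|Q|}$, and $|Y_i|\le\ell$ whenever $X_i^{(1)}\in J$. By Lemma 2 and the Gaussian tail bound, $J$ is irregular with probability at most $C\nu e^{-c\ell^2}\le1/\nu$. Summing over lengths, the irregular intervals cover a set of expected measure at most $4/K$.

Let $A$ be a strip over $I$, where $|I|\ge2\cdot16^{-R}$ and $J=\hat I$ is regular. We show that CART cuts $A$ along the first coordinate.

*The first coordinate.* Let $r$ be the least integer with $p:=16^{-r}\le|I|/2$. Then $1\le r\le R$ and $np\asymp\nu$, and $I$ contains an interval $[ip,(i+1)p]$.

On this interval, terms of the series with index above $r$ have contrast zero. The terms with index below $r$ have total Lipschitz constant at most $2\pi c_r16^r/7$. So the contrast of $m$ is at least
$$(2/\pi-\pi/14)c_rp\ge0.4\,c_rp.$$
Also $c_r^2\ge4^{r-R}K^{-5/6}\ge(np)^{-5/6}$. Regularity gives $N\le2\nu$ and $\bar Y_A=O(1)$. By Lemma 1, the best score along the first coordinate is at least $c\nu^{1/12}-C\ell$.

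*The other coordinates.* Let $\mu$ be the average of $m$ over $A$. If we cut along $j\ge2$, then $\mu$ is also the average of $m$ over each child. By (2), the score is at most the sum, over the two children $B$, of
$$|S(B)-\mu N(B)|/\sqrt{N(B)}.$$

- If $n|B|\ge\ell^4$, then $B$ lies in one of the boxes $Q$ above with $|Q|\le8|B|$. Hence $N(B)\asymp n|B|$, and the term is $O(\ell)$.
- If $n|B|<\ell^4$, then $B$ lies in one of these boxes with $n|Q|\le8\ell^4$. Hence $N(B)=O(\ell^4)$, and the bound $|Y_i|\le\ell$ shows that the term is $O(\ell^3)$.

Since $\nu\ge K\to\infty$, the first coordinate wins.

The leaves that are not strips fill exactly those strips that the pruned tree cuts along some $j\ge2$. There are at most $t$ such strips. Each is narrower than $2\cdot16^{-R}=2K/n$ or lies over an irregular interval. This gives the bound. □

*Proof of Theorem 2.* For (a), choose increasing indices $k_i$ with $a_{k_i}/t_{k_i}\ge16\,i\,8^i$. Choose $R_i\ge1$ so that $K_i=a_{k_i}16^{-R_i}$ lies in $[8^i,16\cdot8^i)$, and set
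$$c_r=\sum_{i\ge1}2^{-i}2^{-|r-R_i|}.$$
These coefficients satisfy the ratio condition and sum to at most $3$. Moreover $c_{R_i}^2\ge4^{-i}\ge K_i^{-5/6}$ and $t_{k_i}K_i/a_{k_i}\le1/i$. So the bound in Lemma 4 tends to $0$ along $(k_i)$.

For (b), the coefficients $c_r=(r+2)^{-2}$ satisfy the ratio condition. Choose $R$ so that $(\ln a_k)^5\le K<16(\ln a_k)^5$. For large $k$ we have $c_R^2\ge(\ln a_k)^{-4}\ge K^{-5/6}$. So the bound tends to $0$ along the whole sequence.

In both cases, form $\tilde\eta$ by replacing each tree's forecast with $0$ on the leaves that are not strips. Then $\tilde\eta$ depends on $x$ only through $x^{(1)}$. By (8), along the relevant sequence,
$$\mathcal R_k(4)\ge\mathbb E\,\mathrm{Var}\big(F(4|X)\,\big|\,X^{(1)}\big)-o(1).$$
The first term on the right is positive, because $|m|\le3$ and the continuous function $\sigma$ is not a function of $x^{(1)}$ alone. □

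### B.4 Proof of Theorem 3

Sort the observations by feature, so that cells are blocks of consecutive indices. Write $Y_i=m(X_i)+\xi_i$. Given the features, the $\xi_i$ are independent centered Gaussians. Let $\sigma_0=\min\sigma$ and
$$g^2=\sigma_0^2\ln\ln n/50.$$

Fix $K>0$. Call a cell *large* if it holds more than $\sqrt n$ observations. We cover the large cells by four classes.

**Class 1: $Z^*>\sqrt{\ln n}$.** Each cut lowers the residual sum of squares by $(Z^*)^2$, and $\sum_iY_i^2=O_P(n)$. So this class has $O_P(n/\ln n)$ cells.

**Class 2: $Z^*\le g$.** Call an index $a\le n-\sqrt n$ *right-quiet* if
$$\Big|\sum_{a+\ell<i\le a+2\ell}Y_i-\sum_{a+2\ell<i\le a+3\ell}Y_i\Big|\le7g\sqrt\ell$$
for every $\ell\in\{1,3,9,\dots\}$ with $3\ell\le\sqrt n$. Define *left-quiet* by reflection. By Lemma 1 and its reflection, a large cell $(a,b]$ in this class has $a$ right-quiet and $b$ left-quiet.

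For fixed $a$, the displayed differences use disjoint sets of observations. Given the features, they are independent Gaussians with variances at least $2\sigma_0^2\ell$. Whatever their means, each violates its bound with probability at least $1-\Phi(5g/\sigma_0)$, which exceeds $(\ln n)^{-1/2}$ for large $n$. There are at least $c\ln n$ values of $\ell$. So $a$ is right-quiet with probability at most $e^{-c\sqrt{\ln n}}$, and the same bound holds for left-quiet indices.

A cell other than the root is determined by the position of its parent's cut and the side of that cut on which it lies. This position is an endpoint of the cell. So the expected size of the class is at most $1+2ne^{-c\sqrt{\ln n}}$.

**Class 3: both children hold at least $Kg^2$ observations.** By induction, a subtree on $N\ge Kg^2$ observations has at most $N/(Kg^2)-1$ such cells. So this class has at most $n/(Kg^2)$ cells.

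**Class 4: all remaining large cells.** We first show that $m$ is nearly constant on these cells. With probability tending to $1$, every block of between $n^{3/8}$ and $2n^{3/4}$ indices has two properties:

- its average of the $\xi_i$ is at most $n^{-1/8}$ in absolute value, by a Gaussian union bound;
- its features span a length of at most $n^{-1/8}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Work on this event, and let $A$ be in Class 4. Each index of $A$ lies in a block $V\subset A$ of $\lceil N^{3/4}\rceil$ indices. By (3) and $Z^*\le\sqrt{\ln n}$,
$$|\bar Y_V-\bar Y_A|\le2\sqrt{N\ln n}/N^{3/4}\le2n^{-1/8}\sqrt{\ln n}.$$
Since $m$ is uniformly continuous, there is a deterministic sequence $\delta_n\to0$ such that $|m(X_i)-\bar Y_A|\le\delta_n$ for all $i\in A$.

Let $B$ be the smaller child of $A$, so that $N(B)<Kg^2$. By (2),
$$g<Z^*\le\sqrt{2N(B)}\,|\bar Y_B-\bar Y_A|\le\sqrt{2K}\,g\,\delta_n+\sqrt2\,\frac{|\sum_{i\in B}\xi_i|}{\sqrt{N(B)}}.$$
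For large $n$, this forces $|\sum_{i\in B}\xi_i|\ge g\sqrt{N(B)}/2$.

There are at most $nKg^2$ blocks with fewer than $Kg^2$ indices. Each satisfies the last inequality with probability at most $2\exp(-g^2/(8\max\sigma^2))=2(\ln n)^{-c}$. Since $B$ determines its parent, Class 4 has $o_P(n/\ln\ln n)$ cells.

Altogether $T_n\le n/(Kg^2)+o_P(n/\ln\ln n)$. As $K$ is arbitrary, the theorem follows. □

### B.5 Proof of the Main Theorem (Theorem 4)

Statement 2 implies statement 3. If statement 1 fails, then Theorem 1 with $\sigma(x)=1+x$ shows that statement 3 fails. It remains to prove that statement 1 implies statement 2.

By Jensen's inequality it suffices to treat one tree, grown on $n=a_k$ observations. By Theorem 3 and statement 1, the budget is reached with probability tending to $0$. Since errors are bounded, we may ignore the budget. The tree then has $T_n+1=o_P(n)$ leaves, each holding at most $\sqrt n$ observations.

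Let $V$ be the set of indices in the leaf of the query point $X$, and let $\zeta_i=1_{Y_i\le y}-F(y|X_i)$. Then
$$\hat\eta(y|X)-F(y|X)=\frac1{|V|}\sum_{i\in V}\big(F(y|X_i)-F(y|X)\big)+\frac1{|V|}\sum_{i\in V}\zeta_i .$$
We show that both terms tend to $0$ in mean square, uniformly in $y$.

#### B.5.1 The approximation error vanishes

Every leaf is an interval of empirical mass at most $n^{-1/2}$. By the Glivenko–Cantelli theorem, the largest leaf length tends to $0$ in probability. Since $m$ and $\sigma$ are continuous and $\sigma\ge\sigma_0>0$, the functions $F(y|\cdot)$, $y\in\mathbb R$, are uniformly equicontinuous. This handles the first term.

#### B.5.2 The estimation error vanishes

Condition (1) is not available here, so we use the fact that leaves are intervals. Fix an integer $p$.

The leaves with fewer than $p$ observations are covered by at most $p(T_n+1)$ of the $n+1$ spacings of the sample. The sum of the squared spacings has expectation $2/(n+2)$. By Cauchy–Schwarz, these leaves have total length $o_P(1)$. Hence $P(|V|<p)\to0$.

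Now condition on $X$ and all the features. The $\zeta_i$ are independent and centered, with variances at most $1/4$. Whatever the leaf is, $\sum_{i\in V}\zeta_i$ is the sum of two partial sums that start at $X$. One runs left and one runs right, and each has at most $|V|$ terms.

By Doob's inequality, the largest squared partial sum with at most $q$ terms, in either direction, has expectation at most $q$. Splitting according to $2^rp\le|V|<2^{r+1}p$ gives
$$\mathbb E\Big[\Big(\frac1{|V|}\sum_{i\in V}\zeta_i\Big)^2 1_{|V|\ge p}\Big]\le\sum_{r\ge0}\frac{4\cdot2^{r+1}p}{(2^rp)^2}=\frac{16}p .$$

So the second term has mean square at most $P(|V|<p)+16/p$ for every $y$. Letting $n\to\infty$ and then $p\to\infty$ completes the proof. □
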